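# A Short Proof of the Characterization of Pareto Cuts in Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalid and Sturt (2025) showed that four properties characterize the Pareto-optimal Benders cuts for assortment optimization under the ranking-based choice model. We give a short, self-contained proof of their theorem. Necessity follows from one backward recursion and a telescoping sum. Sufficiency follows from evaluating all cuts at one explicit fractional assortment. The proof retains the linear-time transformation of optimal cuts into Pareto cuts, and it also yields their reformulation of the dual subproblem.

*Key words:* assortment optimization; Benders decomposition; Pareto-optimal cuts.

## 1. Introduction

Benders decomposition is a leading exact method for assortment optimization under the ranking-based choice model, the model that results from sampling a random utility model. The method bounds the revenue from each ranking by affine functions of the assortment, called *cuts*. Many cuts can be tight at the current assortment, and the choice among them affects how quickly the method converges. The natural candidates are the *Pareto cuts*, which no other cut improves upon uniformly.

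The central structural result of Khalid and Sturt (2025, Theorems 3 and 4) identifies these cuts exactly: a cut is a Pareto cut if and only if it has four easily checked properties. Their proof occupies five appendices and uses nine propositions and thirteen lemmas. In this paper, we derive the same theorem, under the same assumptions, from two short propositions.

### 1.1. Related Literature

The decomposition studied here is due to Bertsimas and Mišić (2019). Related methods were developed by Akchen and Mišić (2021) and Zhang et al. (2024). Pareto cuts were introduced by Magnanti and Wong (1981), who showed that a cut is a Pareto cut whenever it is optimal at a *core point*, meaning a point in the relative interior of the convex hull of the feasible set. Brandenberg and Stursberg (2021) relate Pareto optimality to other criteria for selecting cuts. Pearce and Forbes (2017) prove Pareto optimality of cuts for a facility location problem by exhibiting integer points at which the cuts are tight.

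The only earlier proof of the characterization that we know of is the original one. It establishes necessity with four subroutines, showing that each secures one property, preserves the earlier ones, and improves the cut. It establishes sufficiency by first applying those subroutines to a competing cut and then comparing the two cuts in five cases, the last of which splits in two.

### 1.2. Contributions

The theorems below are those of Khalid and Sturt (2025). Our contribution is the proof, which has two independent parts.

1. **Necessity from one recursion (Section 3.2).** We replace the four subroutines by a single pass, whose domination proof is one telescoping sum. The recursion is that of their third subroutine. We start it from a value that also does the work of their first and fourth subroutines, so no property has to be carried from one stage to the next.

2. **Sufficiency from one point (Section 3.3).** For each cut with the four properties, we write down a core point at which it is optimal. The core point criterion belongs to Magnanti and Wong (1981). The new ingredient is the formula for the point, which removes the five cases and any need to transform the competing cut.

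Section 2 fixes notation, Section 3 presents the argument, and Section 4 concludes. The two propositions are proved in Appendices A and B. Appendices C and D cover the two other theorems in the body of Khalid and Sturt (2025), neither of which is needed for the characterization. No proof relies on a result from the literature.

## 2. Preliminaries

We write $[m]=\{1,\ldots,m\}$ and $a^+=\max\{a,0\}$.

### 2.1. Problem Setting

Cuts are generated separately for each ranking, so we fix one ranking of the $N$ products and the no-purchase option. We label these $N+1$ options from most to least preferred. The no-purchase option has label $n+1$, where $1\le n\le N$. Its revenue is $r_{n+1}=0$, and every other revenue $r_\ell$ is positive. Let $\bar r=\max_{\ell\in[n]}r_\ell$. In the notation of Khalid and Sturt (2025), our $n$, $r_\ell$, and $x_\ell$ are $L_k$, $r_{i_{k,\ell}}$, and $x_{i_{k,\ell}}$.

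The fractional assortments form the set $\mathcal X^c=\{x\in[0,1]^{N+1}:x_{n+1}=1\}$. Given $x\in\mathcal X^c$, the subproblem of Bertsimas and Mišić (2019) is

$$
\max_{y}\left\{\sum_{\ell=1}^{N+1}r_\ell y_\ell\;:\;\sum_{\ell=1}^{N+1}y_\ell=1,\quad 0\le y_\ell\le x_\ell\le\sum_{j=1}^{\ell}y_j\ \ \forall \ell\in[N+1]\right\}. \tag{1}
$$

Its dual is

$$
\min_{(\alpha,\beta,\gamma)\in\mathcal D}\ C(x;\alpha,\beta,\gamma),\qquad C(x;\alpha,\beta,\gamma)=\gamma+\sum_{\ell=1}^{N+1}(\alpha_\ell-\beta_\ell)x_\ell, \tag{2}
$$

where $\mathcal D$ consists of the triples with $\alpha,\beta\ge0$ and $\gamma+\alpha_\ell-\sum_{j=\ell}^{N+1}\beta_j\ge r_\ell$ for all $\ell\in[N+1]$.

### 2.2. Pareto Cuts

Khalid and Sturt (2025) reformulate (2) as

$$
\min_{\delta\in\Delta}J(x,\delta),\qquad \Delta=\{\delta\in\mathbb R^{n+1}:0\le\delta_1\le\cdots\le\delta_{n+1}\le\bar r\}, \tag{3}
$$

where, for any $\delta\in\mathbb R^{n+1}$,

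$$
\begin{aligned}
J(x,\delta)&=\delta_{n+1}+\sum_{\ell=1}^n\Big((r_\ell-\delta_\ell)^+-(\delta_{\ell+1}-\delta_\ell)\Big)x_\ell\\
&=\delta_{n+1}+\sum_{\ell=1}^n\Big(\max\{\delta_\ell,r_\ell\}-\delta_{\ell+1}\Big)x_\ell .
\end{aligned}\tag{4}
$$

Since $J$ involves only $x_1,\ldots,x_n$, we also regard $J(\cdot,\delta)$ as an affine function on $[0,1]^n$.

**Definition 1.** For $\eta,\delta\in\Delta$, the vector $\eta$ *dominates* $\delta$ if $J(\cdot,\eta)\le J(\cdot,\delta)$ on $\mathcal X^c$ and the two functions differ somewhere on $\mathcal X^c$. A *Pareto cut* is an element of $\Delta$ that no element of $\Delta$ dominates. The same terms apply to $\mathcal D$, with $C$ in place of $J$.

## 3. Characterization of Pareto Cuts

### 3.1. The Four Properties

For $\delta\in\Delta$, define

$$
A(\delta)=\{\ell\in[n+1]:\delta_\ell\le r_\ell\},\qquad T(\delta)=\max A(\delta).
$$

The set $A(\delta)$ is nonempty because it contains every $\ell\in[n]$ with $r_\ell=\bar r$. The characterization involves the following conditions on $\delta$.

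**Property 1.** $T(\delta)>1$.

**Property 2.** $\delta_1\le r_1$.

**Property 3.** $\delta_\ell=\delta_{\ell+1}$ whenever $2\le\ell\le n$ and $\delta_\ell<r_\ell$.

**Property 4.** $\delta_{T(\delta)}=\cdots=\delta_{n+1}$.

We state its two directions separately.

**Theorem 1 (Khalid and Sturt 2025, Theorem 3).** *A vector $\delta\in\Delta$ that violates any of Properties 1–4 is not a Pareto cut.*

**Theorem 2 (Khalid and Sturt 2025, Theorem 4).** *A vector $\delta\in\Delta$ that satisfies Properties 1–4 is a Pareto cut.*

### 3.2. The Transformation Algorithm

We prove Theorem 1 with the following $\mathcal O(n)$ procedure. Its input is allowed to exceed $\bar r$, which will be convenient in Section 3.4.

> **Algorithm 1.**
>
> **Input:** A vector $\delta$ with $0\le\delta_1\le\cdots\le\delta_{n+1}$.
>
> 1. Compute $h=\max_{2\le\ell\le n+1}\min\{\delta_\ell,r_\ell\}$ and set $\delta'_{n+1}=h$.
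> 2. For $\ell=n,\ldots,2$, set $\delta'_\ell=\min\{\delta'_{\ell+1},\max\{\delta_\ell,r_\ell\}\}$.
> 3. Set $\delta'_1=0$ and return $\delta'$.

Its correctness is the content of the next proposition, which is proved in Appendix A.

**Proposition 1.** *Let $\delta'$ be the output of Algorithm 1 on input $\delta$.*

*(a) The vector $\delta'$ belongs to $\Delta$ and satisfies Properties 1–4.*

*(b) $J(x,\delta')\le J(x,\delta)$ for all $x\in[0,1]^n$.*

*(c) If $\delta\in\Delta$ and equality holds in (b) for all $x$, then $\delta$ satisfies Properties 1–4.*

*Proof of Theorem 1.* If $\delta\in\Delta$ violates a property, then Proposition 1 shows that $\delta'$ belongs to $\Delta$ and dominates $\delta$. ∎

### 3.3. The Core Point

Let $\delta\in\Delta$ satisfy Properties 1–4, and write $A=A(\delta)$. The idea is to construct a fractional assortment at which it is optimal in (1) to split the purchase equally among the options in $A$. For $\ell\in[n]$, let

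$$
x^*_\ell=\begin{cases}|A\cap[\ell]|\,/\,|A|,&\text{if }\delta_\ell<\delta_{\ell+1},\\[2pt] 1/|A|,&\text{if }\delta_\ell=\delta_{\ell+1}.\end{cases} \tag{5}
$$

The next proposition, proved in Appendix B, says that this point is interior and that no cut is lower there than $\delta$.

**Proposition 2.** *We have $x^*\in(0,1)^n$, and every $\eta\in\Delta$ satisfies*

$$
J(x^*,\eta)\ \ge\ \frac1{|A|}\sum_{\ell\in A}r_\ell\ =\ J(x^*,\delta).
$$

*Proof of Theorem 2.* Suppose that $\eta\in\Delta$ satisfies $J(\cdot,\eta)\le J(\cdot,\delta)$. The affine function $J(\cdot,\delta)-J(\cdot,\eta)$ is nonnegative on $[0,1]^n$, and by Proposition 2 it vanishes at the interior point $x^*$. It is therefore identically zero, so $\eta$ does not dominate $\delta$. ∎

Together, Proposition 1 and Theorem 2 show that Algorithm 1 turns any optimal solution of (3) into an optimal solution that is a Pareto cut, in $\mathcal O(n)$ time.

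**Example 1.** Let $n=3$, $(r_1,\ldots,r_4)=(10,5,8,0)$, and $\delta=(0,0,10,10)$, so that $J(x,\delta)=10+10x_1-5x_2$. Algorithm 1 finds $h=8$ and returns $\delta'=(0,5,8,8)$, with $J(x,\delta')=8+5x_1-3x_2$. Here $A(\delta')=\{1,2,3\}$, and (5) gives $x^*=(1/3,2/3,1/3)$. As Proposition 2 predicts, $J(x^*,\delta')=23/3$ is the average of $10$, $5$, and $8$.

### 3.4. The Original Dual Problem

Proposition 1 also gives the equivalence of (2) and (3), and thus transfers the characterization to the cuts of Bertsimas and Mišić (2019). The proof is in Appendix C.

**Theorem 3 (Khalid and Sturt 2025, Theorem 2).** *For every $\delta\in\Delta$, there is $(\alpha,\beta,\gamma)\in\mathcal D$ with $C(\cdot\,;\alpha,\beta,\gamma)=J(\cdot,\delta)$ on $\mathcal X^c$. This triple is optimal for (2) at every $x\in\mathcal X^c$ at which $\delta$ is optimal for (3), and it is a Pareto cut if $\delta$ is one.*

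## 4. Conclusion and Future Work

The characterization of Pareto cuts rests on two explicit constructions: Algorithm 1 improves every cut that lacks one of the four properties, and the point (5) certifies every cut that has them all. The argument suggests two questions.

1. **Constrained assortments.** Domination is defined here over all of $\mathcal X^c$, as in the original theorem. The point (5) may violate a cardinality constraint. Which cuts remain undominated when only assortments of bounded size are compared?

2. **Other choice models.** Can a similar choice of core point describe the Pareto cuts for the decision forest formulations of Akchen and Mišić (2021)?

## Appendix A. Proof of Proposition 1

Write $u_\ell=\max\{\delta_\ell,r_\ell\}$ and $u'_\ell=\max\{\delta'_\ell,r_\ell\}$, and note that $0\le h\le\min\{\delta_{n+1},\bar r\}$. Unrolling the recursion gives $\delta'_\ell=\min\{h,u_\ell,\ldots,u_{n+1}\}$ for $\ell\ge2$. Since $u_j\ge\delta_j\ge\delta_\ell$ for $j\ge\ell$, we obtain

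$$
\min\{h,\delta_\ell\}\le\delta'_\ell\le\min\{h,u_\ell\}\qquad(2\le\ell\le n+1). \tag{6}
$$

**(a)** By construction, $0=\delta'_1\le\cdots\le\delta'_{n+1}=h\le\bar r$. Hence $\delta'\in\Delta$ and Property 2 holds. If $2\le\ell\le n$ and $\delta'_\ell<r_\ell$, then $\delta'_\ell\ne u_\ell$, so Step 2 gives $\delta'_\ell=\delta'_{\ell+1}$. This is Property 3.

Let $t\ge2$ attain the maximum that defines $h$. Then $\delta_t\ge h$ and $r_t\ge h$, so (6) gives $\delta'_t=h\le r_t$. Thus $T(\delta')\ge t\ge2$, and $\delta'$ is constant from index $t$ onward. Properties 1 and 4 follow.

**(b)** Let $e_1=0$ and $e_\ell=(\delta_\ell-h)^+$ for $2\le\ell\le n+1$. This sequence is nondecreasing, and $e_{n+1}=\delta_{n+1}-\delta'_{n+1}$. We claim that

$$
\delta'_{\ell+1}-\delta_{\ell+1}\ge-e_{\ell+1}\quad\text{and}\quad u_\ell-u'_\ell\ge e_\ell\qquad(\ell\in[n]). \tag{7}
$$

The first inequality is the lower bound in (6). When $e_\ell=0$, the second holds because $\delta'_\ell\le u_\ell$ and $r_\ell\le u_\ell$. When $e_\ell>0$, we have $\ell\ge2$ and $\delta_\ell>h$, so the definition of $h$ forces $r_\ell\le h$. Then $u'_\ell\le h=\delta_\ell-e_\ell\le u_\ell-e_\ell$, which proves the claim.

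For every $x\in[0,1]^n$, it follows that

$$
\begin{aligned}
J(x,\delta)-J(x,\delta')&=e_{n+1}+\sum_{\ell=1}^n\Big((u_\ell-u'_\ell)+(\delta'_{\ell+1}-\delta_{\ell+1})\Big)x_\ell\\
&\ge e_{n+1}-\sum_{\ell=1}^n(e_{\ell+1}-e_\ell)x_\ell\\
&=\sum_{\ell=1}^n(e_{\ell+1}-e_\ell)(1-x_\ell)\ \ge\ 0.
\end{aligned}\tag{8}
$$

The first line uses (4), the second uses (7), and the third uses $e_1=0$ and the monotonicity of $e$.

**(c)** Suppose that the first line of (8) vanishes identically. Its constant term is $e_{n+1}$, so every $e_\ell$ is zero. By (7), the coefficient of each $x_\ell$ is then a sum of two nonnegative terms, and both must vanish. In particular, $\delta_1\le u_1=u'_1=r_1$, which is Property 2. Moreover, $\delta_\ell=\delta'_\ell$ for all $\ell\ge2$, so $T(\delta)=T(\delta')\ge2$ and $\delta$ inherits Properties 1, 3, and 4 from $\delta'$. ∎

## Appendix B. Proof of Proposition 2

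Let $m=|A|$. By Properties 1 and 2, the indices $1$ and $T(\delta)$ are distinct elements of $A$, so $m\ge2$. Set $y_\ell=1/m$ for $\ell\in A$ and $y_\ell=0$ otherwise. Let $Y_\ell=y_1+\cdots+y_\ell$, with $Y_0=0$. Then (5) says that $x^*_\ell=Y_\ell$ if $\delta_\ell<\delta_{\ell+1}$, and $x^*_\ell=1/m$ otherwise. Because $1\in A$,

$$
0\le y_\ell\le 1/m\le x^*_\ell\le Y_\ell\le1\qquad(\ell\in[n]). \tag{9}
$$

If $\delta_\ell<\delta_{\ell+1}$, then Property 4 gives $\ell<T(\delta)$, and hence $Y_\ell<1$. Therefore $x^*\in(0,1)^n$.

For any $\eta\in\Delta$, we have

$$
\begin{aligned}
J(x^*,\eta)&=\eta_{n+1}+\sum_{\ell=1}^n\Big((r_\ell-\eta_\ell)^+x^*_\ell-(\eta_{\ell+1}-\eta_\ell)x^*_\ell\Big)\\
&\ge\eta_{n+1}Y_n+\sum_{\ell=1}^n\Big((r_\ell-\eta_\ell)y_\ell-(\eta_{\ell+1}-\eta_\ell)Y_\ell\Big)\\
&=\eta_{n+1}Y_n+\sum_{\ell=1}^n\Big(r_\ell y_\ell+\eta_\ell Y_{\ell-1}-\eta_{\ell+1}Y_\ell\Big)\\
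&=\frac1m\sum_{\ell\in A}r_\ell .
\end{aligned}
$$

This is the usual weak duality calculation. The inequality applies (9) term by term, and the last equality follows by telescoping and from $r_{n+1}=0$.

It remains to check that each of the three kinds of term is compared with equality when $\eta=\delta$.

- We have $\delta_{n+1}=\delta_{n+1}Y_n$. Indeed, if $\delta_{n+1}>0=r_{n+1}$, then $n+1\notin A$ and $Y_n=1$.
- We have $(r_\ell-\delta_\ell)^+x^*_\ell=(r_\ell-\delta_\ell)y_\ell$. If $\delta_\ell\ge r_\ell$, both sides are zero, since $\delta_\ell>r_\ell$ implies $y_\ell=0$. If $\delta_\ell<r_\ell$, then $y_\ell=1/m=x^*_\ell$, by Property 3 for $\ell\ge2$ and by $Y_1=1/m$ for $\ell=1$.
- We have $(\delta_{\ell+1}-\delta_\ell)x^*_\ell=(\delta_{\ell+1}-\delta_\ell)Y_\ell$ by (5). ∎

## Appendix C. Proof of Theorem 3

Given $\delta\in\Delta$, we use the same triple as Khalid and Sturt (2025). Let $\gamma=\max_{\ell\in[N+1]}r_\ell$, extend $\delta$ by $\delta_{n+2}=\cdots=\delta_{N+2}=\gamma$, and set

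$$
\alpha_\ell=(r_\ell-\delta_\ell)^+,\qquad\beta_\ell=\delta_{\ell+1}-\delta_\ell\qquad(\ell\in[N+1]).
$$

Then $\alpha,\beta\ge0$ and $\gamma-\sum_{j\ge\ell}\beta_j=\delta_\ell$, so the triple lies in $\mathcal D$. Furthermore, $\alpha_\ell=0$ for $\ell\ge n+1$, $\beta_\ell=0$ for $\ell\ge n+2$, and $\gamma-\beta_{n+1}=\delta_{n+1}$. Since $x_{n+1}=1$, its cut equals $J(\cdot,\delta)$ on $\mathcal X^c$.

Now take an arbitrary $(\tilde\alpha,\tilde\beta,\tilde\gamma)\in\mathcal D$. For $\ell\in[n+1]$, let $\zeta_\ell=\tilde\gamma-\sum_{j\ge\ell}\tilde\beta_j$ and $\eta_\ell=\zeta_\ell^+$. The vector $\eta$ is nonnegative and nondecreasing. Dual feasibility and $r_\ell\ge0$ give

$$
\tilde\alpha_\ell+\zeta_\ell\ge\max\{\zeta_\ell,r_\ell\}=\max\{\eta_\ell,r_\ell\}.
$$

Hence, for $\ell\in[n]$ and $x\in\mathcal X^c$,

$$
\begin{gathered}
\tilde\alpha_\ell-\tilde\beta_\ell=\tilde\alpha_\ell+\zeta_\ell-\zeta_{\ell+1}\ge\max\{\eta_\ell,r_\ell\}-\eta_{\ell+1},\\
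\tilde\gamma+\sum_{j=n+1}^{N+1}(\tilde\alpha_j-\tilde\beta_j)x_j\ge\tilde\alpha_{n+1}+\zeta_{n+1}\ge\eta_{n+1}.
\end{gathered}
$$

Let $\eta'\in\Delta$ be the output of Algorithm 1 on input $\eta$. By (4) and Proposition 1(b),

$$
C(x;\tilde\alpha,\tilde\beta,\tilde\gamma)\ge J(x,\eta)\ge J(x,\eta')\qquad\text{for all }x\in\mathcal X^c.
$$

Thus, if $(\tilde\alpha,\tilde\beta,\tilde\gamma)$ has a smaller value than $(\alpha,\beta,\gamma)$ at some $x$, then $\eta'$ has a smaller value than $\delta$ at that $x$. Likewise, if it dominates $(\alpha,\beta,\gamma)$, then $\eta'$ dominates $\delta$. The remaining assertions follow. ∎

## Appendix D. The Exclusion Set Formulation

Theorem 1 of Khalid and Sturt (2025) is an equivalence between two mixed-integer programs and does not concern cuts. We record their change of variables for completeness and claim no new idea here.

In this appendix, products keep their original labels. Ranking $k$ has weight $\lambda_k$ and prefers $i_{k,1},\ldots,i_{k,L_k}$, in that order, to not purchasing. For $0\le\ell\le L_k$, let $E_{k,\ell}=\{i_{k,1},\ldots,i_{k,\ell}\}$ and $Y_{k,\ell}=\sum_{j=1}^{\ell}y_{k,j}$. The first program maximizes $\sum_k\sum_{\ell\in[L_k]}\lambda_kr_{i_{k,\ell}}y_{k,\ell}$ over $x\in\{0,1\}^N$ and $y$, subject to

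$$
0\le y_{k,\ell}\le x_{i_{k,\ell}}\le Y_{k,\ell},\qquad Y_{k,L_k}\le1,\qquad Y_{k,\ell}=Y_{k',\ell}\ \text{ whenever }E_{k,\ell}=E_{k',\ell}.
$$

Let $\mathscr P$ be the set of pairs $(E_{k,\ell-1},i_{k,\ell})$, and let $\lambda_{E,i}$ be the total weight of the rankings that produce the pair $(E,i)$. The second program has one variable $z_E$ for each distinct set $E=E_{k,\ell}$. It maximizes $\sum_{(E,i)\in\mathscr P}\lambda_{E,i}r_i(z_{E\cup\{i\}}-z_E)$ over $x\in\{0,1\}^N$ and $z\le1$, subject to $z_\emptyset=0$ and

$$
0\le z_{E\cup\{i\}}-z_E\le x_i\le z_{E\cup\{i\}}\qquad\forall(E,i)\in\mathscr P.
$$

To see that the programs are equivalent, fix $x$. The equalities in the first program say exactly that $z_{E_{k,\ell}}=Y_{k,\ell}$ is well defined. The inverse map is $y_{k,\ell}=z_{E_{k,\ell}}-z_{E_{k,\ell-1}}$. Since $y\ge0$, the constraint $Y_{k,L_k}\le1$ is equivalent to $Y_{k,\ell}\le1$ for all $\ell$. The substitution therefore matches the two sets of constraints, and grouping terms by the pair $(E,i)$ matches the objectives. The same argument applies to fractional $x$, so the linear programming relaxations are equivalent as well. ∎
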